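# Proper Losses Built from Binary Ones Need Logarithmic Depth to Beat the Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper losses for many classes are commonly built from binary ones by weighting, adding, and nesting them. We ask which surrogate regret bounds such losses can have when they are tailored to a downstream task, with no limit on the number or the weights of the binary losses. First, for almost every $K\times K$ cost matrix with entries in $\{0,1\}$, no loss nested to depth at most $\frac15\log_2K$ improves on the regret bound of the log loss by more than an absolute constant, down to a polynomially small excess cost. Both the square root and the factor $\ln K$ in that bound are unavoidable, and both disappear at depth $\lceil\log_2K\rceil$. Second, we prove a logarithmic depth lower bound for explicit tasks, which also covers building blocks with more than two classes. As a consequence, there is a family of two-action tasks on a countable outcome space for which one bounded loss has a regret bound, while no loss of finite depth built from blocks of bounded size has any.

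## 1. Introduction

A probability estimate obtained by minimizing a proper loss is eventually used to make decisions. A *surrogate regret bound* controls the excess cost of these decisions by the regret of the loss. The picture for two outcomes is clear. Every proper loss is a mixture of two-action decision problems (Schervish, 1989), and the modulus of convexity of its entropy yields one bound for many downstream tasks (Bao, 2023). Bao and Takatsu (2025) extended this bound to a fixed number $K$ of outcomes, and showed that its square-root order is asymptotically optimal for a broad class of losses.

When $K$ is large, the dependence on $K$ matters as much as the order. To fix the scale, we divide the regret $R_\ell$ by the Bayes risk $H_\ell(\pi)$ at the uniform distribution $\pi$. For the log loss and any task with costs in $[0,1]$, Pinsker's inequality gives

$$\text{excess cost}\ \le\ \sqrt{2\ln K\cdot R_\ell/H_\ell(\pi)}. \tag{1}$$

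A loss that suits the task can do better. For ordinary classification, the Brier score removes the factor $\ln K$. For any task, using the cost itself as the loss removes the square root as well. The log loss and the Brier score are sums of binary losses, whereas the cost itself compares all actions at once. Can losses built from binary ones serve every task equally well?

We show that they cannot unless they are nested deeply. Our first main theorem (Theorem 4) states that, for almost every cost matrix, Eq. (1) is optimal among all losses built from binary ones in depth at most $\frac15\log_2K$. Knowing the task is then of essentially no use in designing the loss. The depth is optimal up to the factor five. Our second main theorem (Theorem 7) applies to explicit tasks and to arbitrary $m$-class building blocks. It shows that a bound independent of $K$ requires a depth $D$ with $m^D\ge K^{\Omega(1)}$. Hence no fixed block size and depth suffice for all tasks, however slow a rate we accept (Corollary 11).

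**Related work.** Multiclass proper losses have no simple analogue of Schervish's representation, because extremal convex functions abound in two or more dimensions (Bronshtein, 1978; Williamson et al., 2016). Bakaev et al. (2025) studied the depth needed to approximate a polytope by sums and convex hulls. These results concern reproducing a given convex object. A regret bound asks for much less, since the surrogate entropy need not resemble that of the task.

Reductions to binary problems were analyzed by Langford and Beygelzimer (2005) and Beygelzimer et al. (2009). The latter proved constant lower bounds on the regret ratio of tournaments. The dependence on $K$ has been computed for particular surrogates (Osokin et al., 2017; Beretta et al., 2026). Frongillo and Waggoner (2021) proved a square-root barrier under smoothness assumptions, which we do not make. Our nesting operation is the $M$-sum of Williamson and Cranko (2023).

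Several ideas in the proofs are borrowed. Summing Jensen gaps along a martingale goes back to Pisier (1975); see Neyman (2013) for the simplex. The layerwise Rademacher bound follows Bartlett and Mendelson (2002). Splitting a function into a bounded part and a rare large part is in the spirit of Kadec and Pełczyński (1962). Lines over a finite field were used by Feldman and Xiao (2015) to separate online learning from one-way communication.

## 2. Review of losses and their compositions

This section fixes the terminology and defines the depth of a loss.

**Notation.** The outcome space $\mathcal Y$ has $K$ elements unless stated otherwise, and $\triangle$ is the set of distributions on it. For a measure $s$ and a function $f$ on $\mathcal Y$, we write $s(f):=\sum_ys(y)f(y)$, $|s|$ for the total mass, and $s\cdot f$ for the pointwise product. The point mass at $y$ is $e_y$. Vector inequalities and $[x]_+:=\max\{x,0\}$ are coordinatewise. The letter $C$ denotes absolute constants, and asymptotic notation refers to $K\to\infty$.

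**Problem setup.** A *task* is a finite set of actions $a$ with costs $c_a:\mathcal Y\to[0,1]$. The *excess cost* of a randomized action $a$ under $p\in\triangle$ is $\mathbb E\,p(c_a)-\min_bp(c_b)$. We work pointwise, with $p$ the conditional law of the outcome at one input. An impossibility result at one input also applies to full risks.

**Proper losses.** A loss is a map $\ell:\mathcal Y\times\mathcal U\to[0,\infty]$, where $\mathcal U$ is any set of reports. Its Bayes risk, assumed finite, and its regret are

$$H_\ell(s):=\inf_{u\in\mathcal U}s(\ell(\cdot,u)),\qquad R_\ell(p,u):=p(\ell(\cdot,u))-H_\ell(p).$$

The loss is *proper* if $\mathcal U=\triangle$ and $R_\ell(p,p)=0$ for all $p$. Our lower bounds do not require properness.

The function $H_\ell$ is nonnegative, concave, and positively homogeneous. We call any such function on a nonnegative orthant an *entropy*. Conversely, the supergradients of an entropy define a proper loss (Savage, 1971). We use three standard facts.

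- **(E1)** An entropy is superadditive, and hence nondecreasing.
- **(E2)** At a strictly positive $s$, there is a supergradient $u\ge0$ with $H(s)=s(u)$ and $H(s')\le s'(u)$ for all $s'\ge 0$.
- **(E3)** On the open quadrant, an entropy of two variables has the form $\alpha_1x_1+\alpha_2x_2+\int_0^\infty\min\{x_1,tx_2\}\,\nu(\mathrm dt)$ with $\alpha_1,\alpha_2,\nu\ge0$. This is Schervish's representation.

**Regret.** Given a family of tasks, a *decoder* maps each task and report to a randomized action.

**Definition 1 (Tolerance)** *The tolerance $r_\ell(\varepsilon)$ is the supremum of the numbers $r$ for which some decoder has excess cost at most $\varepsilon$, on every task in the family, whenever $R_\ell(p,u)<r$.*

A regret bound "excess cost $\le\psi(R_\ell)$" with nondecreasing $\psi$ implies $r_\ell(\psi(r))\ge r$. Upper bounds on the tolerance therefore limit all regret bounds, for all decoders.

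**Composition.** Adding losses adds their entropies. Proper losses $\ell_1,\dots,\ell_m$ can also be nested in an $m$-class proper loss $\lambda$ by using them as class weights:

$$\ell(y,\hat p):=\sum_{i=1}^m\ell_i(y,\hat p)\,\lambda(i,\hat\eta),\qquad \hat\eta\propto\big(H_{\ell_1}(\hat p),\dots,H_{\ell_m}(\hat p)\big).$$

The result is proper, with entropy $H_\lambda(H_{\ell_1},\dots,H_{\ell_m})$.

**Definition 2 (Depth and arity)** *Let $m\ge2$. The class $\mathcal H_{0,m}$ consists of the functions $s\mapsto s(c)$ with $c\ge0$. The class $\mathcal H_{d+1,m}$ consists of the finite sums of functions $\Phi(H_1,\dots,H_m)$, where $\Phi$ is any entropy of $m$ variables and $H_i\in\mathcal H_{d,m}$. A loss has depth $D$ and arity $m$ if its Bayes risk is a pointwise limit of members of $\mathcal H_{D,m}$.*

The classes increase with $D$ and $m$. Depth one and arity two already cover all sums of binary proper losses with arbitrary weights and soft labels, such as one-against-all, all-pairs, output codes, and label trees. They include the Brier score and, by the chain rule, the log loss.

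Signed linear terms add nothing to a formula made of sums and pairwise minima, provided its output is nonnegative. To see this, let $l_g$ be the linear function that agrees with node $g$ at all point masses. Then $g-l_g\ge0$ by concavity. At a node $g=\min\{g_1,g_2\}$, we have $g-l_g=\min_i\{(g_i-l_{g_i})+(l_{g_i}-l_g)\}$ with $l_{g_i}-l_g\ge0$. Thus depth $D$ and arity two also cover every entropy whose negative is an input convex ReLU network with $D$ hidden layers and any width (Amos et al., 2017).

## 3. Main results

We prove a sharp bound for typical tasks (Theorem 4), and then a bound for explicit tasks and arbitrary arity (Theorem 7). Two technical lemmas are proved in Appendix A.

### 3.1. Preparation: Conflicts and Jensen gaps

Two distributions *conflict at level $\varepsilon$* if some task has no randomized action with excess cost at most $\varepsilon$ under both. A conflict forces the entropy to bend.

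**Lemma 3** *If $s/|s|$ and $s'/|s'|$ conflict at level $\varepsilon$, then*

$$H_\ell(s+s')-H_\ell(s)-H_\ell(s')\ \ge\ \min\{|s|,|s'|\}\,r_\ell(\varepsilon).$$

**Proof** By definition, the left-hand side equals

$$\inf_u\big\{|s|\,R_\ell(s/|s|,u)+|s'|\,R_\ell(s'/|s'|,u)\big\}. \tag{2}$$

For each $u$, one of the two regrets is at least $r_\ell(\varepsilon)$. ■

The modulus of convexity in Bao (2023) is the smallest midpoint gap over all distant pairs. A single task provides far fewer conflicting pairs, which is why its own cost can have a large tolerance. We will show that a shallow entropy that bends at these pairs must also bend in many other places.

### 3.2. Main result 1: Optimality of the log loss

**Theorem 4 (Typical tasks)** *Let $\pi$ be uniform. All but an $o(1)$ fraction of the tasks with $K$ actions and costs in $\{0,1\}$ have the following property. Every loss $\ell$ of arity two and depth $D\le\frac15\log_2K$ satisfies*

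$$r_\ell(\varepsilon)\ \le\ C\,\frac{\varepsilon^2}{\ln K}\,H_\ell(\pi)\qquad\text{for all }\varepsilon\in[K^{-1/50},1/10]. \tag{3}$$

*For every such task, the log loss has $r_\ell(\varepsilon)\ge\varepsilon^2H_\ell(\pi)/(2\ln K)$, and some loss of arity two and depth $\lceil\log_2K\rceil$ has $r_\ell(\varepsilon)\ge\varepsilon H_\ell(\pi)$.*

The loss in Eq. (3) may depend on the task. Write $c_a=(1-\sigma_a)/2$, where $\sigma_1,\dots,\sigma_K$ are independent and uniform on $\{\pm1\}^{\mathcal Y}$. The next lemma says that no shallow entropy can single out these $K$ directions.

**Lemma 5** *With probability $1-o(1)$ over $\sigma_1,\dots,\sigma_K$, the following holds simultaneously for all $D\le\frac15\log_2K$, $H\in\mathcal H_{D,2}$, measures $\mu\ge0$, and $|\tau|\le\frac12$. For $\xi$ uniform on $\{\pm1\}^{\mathcal Y}$,*

$$\mathbb E_\xi H\big(\mu\cdot(1+\tau\xi)\big)\ \le\ \frac1K\sum_aH\big(\mu\cdot(1+\tau\sigma_a)\big)+K^{-1/20}H(\mu). \tag{4}$$

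**Proof of Theorem 4** The claim for the log loss is Eq. (1). The loss $\ell(y,a)=c_a(y)$ has tolerance at least $\varepsilon$. Its entropy $\min_as(c_a)$ is at most one on $\triangle$ and is computed by a balanced tree of pairwise minima. This proves the last claim.

By monotonicity, it suffices to prove Eq. (3) for the $O(\log K)$ values $\varepsilon=2^{-i}/10$ in the stated range. Fix one, and put

$$\tau:=5\varepsilon,\qquad \eta:=\tau/100,\qquad T:=\lfloor\ln K/(2\tau^2)\rfloor.$$

Define a martingale by $\mu_0:=\pi$ and $\mu_{t+1}:=\mu_t\cdot(1+\tau\xi_t)$, using fresh uniform sign vectors $\xi_t$. Call a measure $\mu$ *balanced* if $|\mu|-1$, all $\mu(\sigma_a)$, and all $\mu(\sigma_a\sigma_b)$ with $a\ne b$ lie in $[-\eta,\eta]$.

*The martingale stays balanced.* For $t\le T$, the coordinates of $\mu_t$ are independent and $\mathbb E\|\mu_t\|_2^2=(1+\tau^2)^t/K\le K^{-1/2}$. Hence the condition on the mass fails with probability at most $K^{-1/2}/\eta^2$. Also, $\|\mu_t\|_2^2\le K^{-1/4}$ except with probability $K^{-1/4}$. Given such a $\mu_t$, Hoeffding's inequality over the task shows that each remaining condition fails with probability at most $2\exp(-\eta^2K^{1/4}/2)$.

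Since $T\le K^{1/25}\ln K$, all of $\mu_0,\dots,\mu_T$ are balanced except with probability $O(K^{-1/5})$. By Markov's inequality, outside an $O(K^{-1/5})$ fraction of the tasks, they are all balanced with conditional probability at least $\frac12$. Fix a task for which this holds for every chosen $\varepsilon$, and for which Lemma 5 holds.

*Balanced measures produce conflicts.* Let $\mu$ be balanced, fix $a$, and put $\mu^\pm:=\mu\cdot(1\pm\tau\sigma_a)$. Up to errors of at most $\frac32\eta$,

$$|\mu^\pm|=1,\qquad\mu^\pm(\sigma_a)=\pm\tau,\qquad\mu^\pm(\sigma_b)=0\quad(b\ne a).$$

Under the normalized $\mu^+$, every action other than $a$ has excess cost at least $0.48\tau$. Under the normalized $\mu^-$, the action $a$ has excess cost at least $0.48\tau$. A randomized action thus has excess cost at least $0.24\tau>\varepsilon$ under one of them. Write $H=H_\ell$ and $r=r_\ell(\varepsilon)$. Lemma 3 gives

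$$\tfrac12\{H(\mu^+)+H(\mu^-)\}\le H(\mu)-r/3.$$

If $\mu$ is not balanced, concavity gives the same inequality without the last term.

*Summation.* Eq. (4) passes to pointwise limits, so it applies to $H$. Average it over $\pm\tau$, and use $\mathbb EH(\mu_t)\le H(\pi)$, to obtain

$$\mathbb EH(\mu_{t+1})\le\mathbb EH(\mu_t)-r/6+K^{-1/20}H(\pi).$$

Summing over $t<T$ and using $H\ge0$ yields $r\le6(1/T+K^{-1/20})H(\pi)$. For large $K$ we have $K^{-1/20}\le1/T$, and Eq. (3) follows. ■

### 3.3. Main result 2: Explicit tasks and larger building blocks

Lemma 5 needs a random task, and it relies on (E3), which is special to two classes. We now replace both ingredients with a condition on pairs of outcomes.

**Definition 6** *A random distribution $P$ with strictly positive mean $\pi$ is $Q$-spread if, for all outcomes $y,z$ and all functions $g$,*

$$\mathbb E[P(y)P(z)]\le2\pi(y)\pi(z)+[\![y=z]\!]\frac{\pi(y)}Q,\qquad \operatorname{Var}P(g)\le\frac{\pi(g^2)}Q. \tag{5}$$

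Let $P'$ be an independent copy of $P$. A *sample* of size $n$ is a measure $S=\sum_{i=1}^ne_{y_i}$ whose points are independent given $(P,P')$. Each point is drawn from $P$ or from $P'$, as prescribed in advance.

**Theorem 7 (Depth lower bound)** *Let $P$ be $Q$-spread with mean $\pi$, where $Q\ge256$. Let $\hat p_N$ and $\hat p'_N$ be the empirical distributions of $N$ draws from $P$ and $P'$, respectively. Suppose that, for every integer $N\in[\sqrt Q,Q]$, the distributions $(\pi+\hat p_N)/2$ and $(\pi+\hat p'_N)/2$ conflict at level $\varepsilon$ with probability at least $\frac12$. Then every loss of depth $D$ and arity $m$ satisfies*

$$r_\ell(\varepsilon)\ \le\ C\,\frac{D\log m+\log\log Q}{\log Q}\,H_\ell(\pi). \tag{6}$$

The main step is to find one linear function that nearly bounds a shallow entropy from above on small samples and from below on large ones.

**Lemma 8 (Linear separation)** *Let $P$ be $Q$-spread with mean $\pi$. Put $\kappa_d:=(500m)^d$. Let $0<\rho\le1/\kappa_D$, and let $n$ and $N=n/\rho^5\le Q$ be positive integers. For every $H\in\mathcal H_{D,m}$, there is $\varphi:\mathcal Y\to[0,\infty)$ such that all samples $S$ of size $n$ and $S'$ of size $N$ satisfy*

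$$\mathbb E\big[H(n\pi+S)-S(\varphi)\big]_+\le\kappa_D\,\rho\,nH(\pi), \tag{7}$$

$$\mathbb E\big[S'(\varphi)-H(N\pi+S')\big]_+\le\kappa_D\,\rho\,NH(\pi). \tag{8}$$

**Proof of Theorem 7** Write $H=H_\ell$, $h=H(\pi)$, and $r=r_\ell(\varepsilon)$. For even $n$, let $A_n:=\mathbb EH(n\pi+S)/n$, where half of $S$ is drawn from $P$ and half from $P'$. Let $B_N:=\mathbb EH(N\pi+S')/N$, where all of $S'$ is drawn from $P$. Both quantities lie in $[h,2h]$ by monotonicity and Jensen's inequality.

Apply Lemma 3 to $N\pi+N\hat p_N$ and $N\pi+N\hat p'_N$ when they conflict, and superadditivity otherwise. This gives

$$A_{2N}\ge B_N+r/2\qquad(\sqrt Q\le N\le Q). \tag{9}$$

In particular, $r\le2h$.

Take $1/\rho:=\kappa_D\lceil\log_2Q\rceil$. Since $\mathbb ES(\varphi)/n=\mathbb ES'(\varphi)/N=\pi(\varphi)$, Lemma 8 gives

$$B_N\ge A_n-2h/\log_2Q\qquad(N=n/\rho^5\le Q). \tag{10}$$

This inequality passes to pointwise limits, so it holds for $H_\ell$.

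Now alternate the two steps. Put $n_0:=2\lceil\sqrt Q\rceil$, $N_t:=n_t/\rho^5$, and $n_{t+1}:=2N_t$. Let $T$ be the number of indices $t\ge0$ with $N_t\le Q$. Summing Eqs. (9) and (10) shows that $T(r/2-2h/\log_2Q)\le h$. Together with $r\le 2h$, this gives

$$r\le\frac{2h}{\max\{T,1\}}+\frac{4h}{\log_2Q}.$$

Finally, $N_T>Q$ and $n_0\le Q^{3/4}$ imply $(T+1)\log(2\rho^{-5})\ge\frac14\log Q$. Since $\log(2\rho^{-5})\le C(D\log m+\log\log Q)$, Eq. (6) follows. ■

## 4. Examples of tasks and losses

The computations for this section are in Appendix B. A *line system* is a family of subsets of $\mathcal Y$, called lines, any two of which share at most one point. Its *covering task* is to choose a line $L$ at cost $[\![y\notin L]\!]$.

Its *threshold tasks* ask whether $p(L)>t$, for each line $L$ and each $t\in[0,1]$. Answering yes costs $t[\![y\notin L]\!]$, and answering no costs $(1-t)[\![y\in L]\!]$. The wrong answer has excess cost $|p(L)-t|$. Serving all threshold tasks thus amounts to an $L^1$ regret bound, in the sense of Bao (2023), for the probability of every line.

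**Random costs and finite planes.** Theorem 7 applies to the random tasks of Theorem 4 and to the lines of a plane.

**Corollary 9** *Let $\pi$ be uniform and $K$ large. Every loss of depth $D$ and arity $m$ satisfies*

$$r_\ell(1/10)\le C\,\frac{D\log m+\log\log K}{\log K}\,H_\ell(\pi)$$

*in each of the following cases:*

1. *any one task with $K$ actions and costs in $\{0,1\}$, outside an $o(1)$ fraction of them;*
2. *the covering task of the affine plane $\mathbb F_q^2$, where $K=q^2$;*
3. *the family of threshold tasks of that plane.*

In the first two cases, a tree of $m$-way minima computes the entropy of the task itself. A tolerance of order $H_\ell(\pi)$ is therefore attainable at depth $O(\lceil\log K/\log m\rceil)$, and this order is necessary.

**A Brier score with a reported partition.** The obstruction in the third case is also due to depth. Let the report consist of a forecast $\hat p$ and a partition $\mathcal P$ of $\mathcal Y$ whose cells are singletons or subsets of lines. Define

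$$\ell(y,(\mathcal P,\hat p)):=\frac12\sum_{A\in\mathcal P}\big([\![y\in A]\!]-\hat p(A)\big)^2+\frac12\|e_y-\hat p\|_2^2. \tag{11}$$

This loss takes values in $[0,2]$. On a finite space, choosing the best partition for $\hat p$ makes it proper.

**Proposition 10** *For the threshold tasks of any line system on a finite or countable space, the loss (11) has $r_\ell(\varepsilon)\ge(\varepsilon/7)^3$.*

On a countable space, we say that a loss has depth $D$ and arity $m$ if this holds on every finite subset of outcomes.

**Corollary 11** *Let $\mathcal Y$ be the plane over the algebraic closure of $\mathbb F_2$, with its threshold tasks. The loss (11) has positive tolerance at every $\varepsilon>0$. Every loss of finite depth and finite arity, whose Bayes risk is finite at all distributions, has $r_\ell(1/10)=0$.*

Every task here has two actions. Even so, no mixture of binary proper losses with finite Bayes risk has a vanishing regret bound for the whole family.

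**Line systems without triangles.** Shallow losses can be powerful on closely related problems. A *triangle* consists of three lines that meet pairwise in three distinct points.

**Proposition 12** *For the threshold tasks of any finite line system without triangles, some proper loss of depth two and arity two has $H_\ell\le1$ on $\triangle$ and $r_\ell(\varepsilon)\ge(\varepsilon/12)^4$ for all $\varepsilon\in(0,1]$.*

A generalized quadrangle of order $(q,q)$ has no triangles, and its incidence matrix has singular values $q+1$, $\sqrt{2q}$, and $0$ (Payne and Thas, 2009). The uniform distribution on a random line then satisfies the variance condition in Eq. (5) with $Q=q/2$. That condition alone is therefore insufficient for Theorem 7.

## 5. Discussion

**A hierarchy by depth.** With two outcomes, losses can be compared through their moduli of convexity. With many outcomes, the way a loss is built limits the curvature that it can direct at a task. For a typical task, every depth from one to $\frac15\log_2K$ gives the same optimal bound up to constants, and the log loss attains it without knowing the task.

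**Linear rates may arrive late.** Sum the two-action problems over all pairs of actions. This loss has depth one. A report is a tournament, and the first action on a directed Hamiltonian path has excess cost at most $R_\ell$. The rate is linear, as it is for the polyhedral losses of Frongillo and Waggoner (2021), but $H_\ell(\pi)$ is typically of order $K^2$. Theorem 4 shows that such a delay is inherent. For a typical task, a shallow loss cannot gain more than a constant factor from a linear rate until the excess cost is polynomially small in $K$.

**Limitation of this work.** We do not locate the transition between depths $\frac15\log_2K$ and $\log_2K$. Nor do we know whether Eq. (6) is tight at intermediate values of $D\log m$. The results concern one fixed loss, and do not cover procedures that define new binary problems from previously learned predictors. They are also statements about regret transfer, and leave sample complexity and optimization aside.

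## Appendix A. Proofs

### A.1. Proof of Lemma 5

**Proof** We define classes of functions of $\sigma\in\{\pm1\}^{\mathcal Y}$. Let $\mathcal G_0$ be the convex hull of $0$ and the functions $1\pm\sigma(y)/2$. Let $\mathcal G_{d+1}$ be the closed convex hull of

$$\big\{\min\{f,tf'\}: f,f'\in\mathcal G_d,\ 1\le t\le3\big\}.$$

These classes are increasing, convex, and contain $0$.

We claim that $\sigma\mapsto H(\mu\cdot(1+\tau\sigma))/H(\mu)$ belongs to $\mathcal G_d$ whenever $H\in\mathcal H_{d,2}$ and $H(\mu)>0$. By (E1), this function takes values in $[\frac12,\frac32]$. If $H(\mu)=0$, the numerator vanishes too, and Eq. (4) is trivial.

The claim is clear for $d=0$, and sums of entropies give convex combinations. Consider $\Phi(H_1,H_2)$. If one input vanishes at $\mu$, the normalized function is that of the other input. Otherwise, let $f_1,f_2$ be the normalized inputs. By (E3), the normalized output is a mixture of $f_1$, $f_2$, and functions $\min\{f_i,tf_{3-i}\}$ with $t\ge1$. For $t\ge3$, the last function equals $f_i$. This proves the claim.

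Let $\mathfrak R(\mathcal G):=\mathbb E\sup_{f\in\mathcal G}K^{-1}\sum_a\zeta_af(\sigma_a)$, with independent uniform signs $\zeta_a$. We use the following facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

- Taking the convex hull does not change $\mathfrak R$.
- Composition with a $1$-Lipschitz function does not increase $\mathfrak R$.
- A class of $M$ functions bounded by $b$ has $\mathfrak R\le b\sqrt{2\ln M/K}$.
- $\mathbb E\sup_{f\in\mathcal G}\{\mathbb E_\xi f(\xi)-K^{-1}\sum_af(\sigma_a)\}\le2\mathfrak R(\mathcal G)$.

We have $tf'\in3\mathcal G_d$ and $\min\{f,tf'\}=\frac12(f+tf')-\frac12|f-tf'|$. Hence $\mathfrak R(\mathcal G_{d+1})\le4\mathfrak R(\mathcal G_d)$. For $D=\lfloor\frac15\log_2K\rfloor$, this gives

$$\mathfrak R(\mathcal G_D)\le C\,4^D\sqrt{\ln K/K}\le CK^{-1/10}\sqrt{\ln K}.$$

The supremum in the last fact is nonnegative because $0\in\mathcal G_D$. By Markov's inequality, it exceeds $K^{-1/20}$ with probability $o(1)$. ■

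### A.2. Proof of Lemma 8

**Proof** Every sample point has law $\pi$. By Eq. (5), for $g\ge0$ and $i\ne l$,

$$\mathbb E[g(y_i)\mid y_l]\le2\pi(g)+g(y_l)/Q. \tag{12}$$

Also, $\operatorname{Var}S'(g)\le(N+N^2/Q)\pi(g^2)$, so

$$\mathbb E|S'(g)-N\pi(g)|\le\sqrt{2N\|g\|_\infty\pi(g)}. \tag{13}$$

We use three intermediate scales:

$$\theta:=n/\rho,\qquad\Lambda:=n/\rho^2,\qquad\Gamma:=n/\rho^3=\rho^2N.$$

By induction on $d\le D$, we construct $\varphi$ for every $H\in\mathcal H_{d,m}$. It will satisfy Eqs. (7) and (8) with $\kappa_d$ in place of $\kappa_D$, as well as the pointwise bounds

$$H(\theta\pi+e_y)-\kappa_d\theta H(\pi)\ \le\ \varphi(y)\ \le\ H(\kappa_d\Lambda\pi+e_y). \tag{14}$$

For $H(s)=s(c)$, take $\varphi=c+\pi(c)$. All four inequalities are preserved by sums and by positive scaling. It remains to treat $H=\Phi(H_1,\dots,H_m)$ with $H_i\in\mathcal H_{d,m}$ and $d<D$.

*Step 1: Normalization.* Put $\kappa:=\kappa_d$, so that $m\kappa\rho\le1/500$. An input with $H_i(\pi)=0$ vanishes identically and can be dropped. Rescale the other inputs, and the coordinates of $\Phi$, so that $H_i(\pi)=1$. Then $h:=H(\pi)=\Phi(\mathbf 1)$.

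Let $w_i$ be the function constructed for $H_i$, and let $w=(w_i)_i$. Eq. (8) and Jensen's inequality give $\pi(w_i)\le2+\kappa\rho\le3$. Call $y$ *low* if $\|w(y)\|_\infty\le\Lambda$, and *high* otherwise. Call it *extreme* if $\|w(y)\|_\infty>\Gamma$. Then

$$\pi(\text{high})\le3m/\Lambda,\qquad\pi(\text{extreme})\le3m/\Gamma.$$

Let $a:=\pi(w[\![\text{low}]\!])$. Since $H_i(n\pi+S)\ge n$, Eq. (7) gives

$$na_i\ge\mathbb E\big[S(w_i);\ S\text{ has no high point}\big]\ge n(1-3m\rho^2)-\kappa\rho n\ge n/2.$$

Thus $\frac12\le a_i\le3$. Let $\gamma$ be a supergradient of $\Phi$ at $a$, as in (E2). Then $\|\gamma\|_1\le2\Phi(a)\le6h$.

*Step 2: Construction.* Define

$$\varphi(y):=\begin{cases}\langle\gamma,w(y)\rangle&\text{if }y\text{ is low},\\ H(\theta\pi+e_y)&\text{if }y\text{ is high},\end{cases}\qquad\bar w(y):=w(y)+\kappa\theta[\![y\text{ is high}]\!]\mathbf 1.$$

Eq. (14) for the inputs shows that $\varphi(y)\le\Phi(\bar w(y))$ at high points. Hence $\varphi\le\langle\gamma,\bar w\rangle$ everywhere. As $\pi(\bar w_i)\le3+3m\kappa\rho\le4$, we get $\pi(\varphi)\le24h$.

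Eq. (14) for $H$ is immediate at high points. At low points, it follows from

$$H(\theta\pi+e_y)\le\langle\gamma,w(y)+\kappa\theta\mathbf 1\rangle\le\varphi(y)+6\kappa\theta h,\qquad \varphi(y)\le6\Lambda h\le H(6\Lambda\pi+e_y).$$

*Step 3: Small samples.* If $S$ has no high point, then

$$H(n\pi+S)-S(\varphi)\le\sum_i\gamma_i\big[H_i(n\pi+S)-S(w_i)\big]_+.$$

The right-hand side has mean at most $6\kappa\rho nh$.

Suppose instead that $y_l$ is high. Let $u$ be a supergradient of $H$ at $\theta\pi+e_{y_l}$, chosen as a function of $y_l$. Then $\theta\pi(u)+u(y_l)=\varphi(y_l)$. Since $n\le\theta$ and $S(\varphi)\ge\varphi(y_l)$,

$$H(n\pi+S)-S(\varphi)\le n\pi(u)+S(u)-\varphi(y_l)\le\sum_{i\ne l}u(y_i).$$

By Eq. (12) and $Q\ge\theta$, the conditional mean of the last sum given $y_l$ is at most $3\rho\varphi(y_l)$. Summing over $l$ contributes at most $72\rho nh$. As $6\kappa+72\le\kappa_{d+1}$, Eq. (7) holds for $H$.

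*Step 4: Large samples.* Let $M$ count the extreme points of $S'$, and let $M'$ count its high points, with multiplicity. Call $S'$ *good* if $2\kappa\Lambda M\le N$. By Eq. (12),

$$\mathbb E[M\mid y_l]\le1+6mN/\Gamma+N/Q\le8mN/\Gamma.$$

Given any one of its points, $S'$ therefore fails to be good with probability at most $16m\kappa\rho$. It follows that

$$\mathbb E[S'(\varphi);\ S'\text{ is not good}]\le384m\kappa\rho Nh. \tag{15}$$

Let $X:=(H_i(N\pi+S'))_i$, and let $Z$ be the sum of $\bar w$ over the extreme points of $S'$. Let $\chi$ be the indicator of the outcomes that are not extreme, and put $b:=\pi(\bar w\chi)$. Then $\frac12\le b_i\le4$. By superadditivity and $\Phi(a)=\langle\gamma,a\rangle$,

$$\Phi(Z)\ge S'(\varphi(1-\chi)),\qquad\Phi(b)\ge\Phi(a)+\pi\big(\Phi(\bar w)\chi[\![\text{high}]\!]\big)\ge\pi(\varphi\chi). \tag{16}$$

Suppose that $S'$ is good. Allot $\kappa\Lambda\pi$ from the background $N\pi$ to each extreme point. Superadditivity and the upper bound in Eq. (14) give

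$$X_i\ge S'(w_i(1-\chi))+N-\kappa\Lambda M\ge Z_i.$$

We also have $X-Z\ge Nb-E\mathbf 1$, where

$$E:=\big\|[S'(w)-X]_+\big\|_\infty+\kappa\theta M'+\|S'(\bar w\chi)-Nb\|_\infty.$$

Since $b_i\ge\frac12$, these two bounds imply $X-Z\ge[N-2E]_+\,b$. Using Eq. (16) and $\Phi(b)\le4h$, we obtain

$$\Phi(X)\ge\Phi(Z)+(N-2E)\Phi(b)\ge S'(\varphi)-|S'(\varphi\chi)-N\pi(\varphi\chi)|-8hE. \tag{17}$$

It remains to bound the errors. The three terms of $E$ have means at most $m\kappa\rho N$, $3m\kappa\rho N$, and $4m\rho N$. These follow respectively from Eq. (8) for the inputs, the bound on $\pi(\text{high})$, and Eq. (13) with $\bar w_i\chi\le2\Gamma$. Since $\varphi\chi\le12\Gamma h$, Eq. (13) also gives

$$\mathbb E|S'(\varphi\chi)-N\pi(\varphi\chi)|\le24\rho Nh.$$

Combining Eqs. (15) and (17), we find

$$\mathbb E[S'(\varphi)-H(N\pi+S')]_+\le(384m\kappa+24+64m\kappa)\rho Nh\le\kappa_{d+1}\rho Nh.$$

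This completes the induction. ■

## Appendix B. Additional derivations for examples

For the two constructions below, we use the midpoint gap

$$J(p,p'):=H\Big(\frac{p+p'}2\Big)-\frac{H(p)+H(p')}2.$$

Suppose that $J(p,p')<\delta$ implies $|p(L)-p'(L)|\le\varepsilon$ for all lines. Then $r_\ell(\varepsilon)\ge\delta$ for the threshold tasks. Indeed, given a report $u$, the decoder acts optimally for any $p'$ with $R_\ell(p',u)<\delta$. If also $R_\ell(p,u)<\delta$, then Eq. (2) gives $J(p,p')<\delta$, so the excess cost is at most $\varepsilon$.

### B.1. Proof of Corollary 9

*Random costs.* Write $c_a=(1-\sigma_a)/2$ and $\beta:=\sqrt{\ln K/K}$. By Hoeffding's inequality, with probability $1-o(1)$ all row and column averages of the sign matrix are $O(\beta)$. The same holds for the normalized inner products of distinct rows and of distinct columns.

Fix such a matrix. Let $P_a$ be uniform on $\{y:\sigma_a(y)=1\}$, and let $P=P_a$ for a uniform action $a$. Its mean $\bar\pi$ satisfies

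$$\bar\pi(y)=\frac{1+O(\beta)}K,\qquad\mathbb E[P(y)P(z)]=\frac{1+[\![y=z]\!]+O(\beta)}{K^2}.$$

Thus $\operatorname{Var}P(g)\le O(\beta)\bar\pi(g^2)$, and $P$ is $K^{1/3}$-spread for large $K$.

Moreover, $\bar\pi(\sigma_b)=O(\beta)$ and $P_a(\sigma_b)=[\![a=b]\!]+O(\beta)$. For $N\ge K^{1/6}$, Hoeffding's inequality shows that all empirical costs are within $o(1)$ of their means, with probability $1-o(1)$. Under $(\bar\pi+\hat p_N)/2$, action $a$ then costs $\frac14+o(1)$, and every other action costs $\frac12+o(1)$. Two such distributions with different $a$ conflict at level $1/10$. Apply Theorem 7 and use $H_\ell(\bar\pi)\le2H_\ell(\pi)$.

*Planes.* Let $P$ be uniform on a uniformly random line of $\mathbb F_q^2$. Its mean is $\pi$. Given one draw $y$, a second draw equals $y$ with probability $1/q$, and equals any other given point with probability $1/(q^2+q)\le1/K$. Hence $P$ is $q$-spread.

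For $N\ge\sqrt q$, we have $\mathbb E\|\hat p_N\|_2^2\le1/N+1/q=o(1)$. With probability $1-o(1)$, the lines $L,L'$ of $P,P'$ are therefore distinct and all empirical atoms are at most $1/100$. In that case $(\pi+\hat p_N)/2$ gives mass at least $\frac12$ to $L$, and at most $1/100$ to every other line. The same holds for the second distribution and $L'$. They conflict at level $1/10$, both for the covering task and for the threshold task $(L,\frac14)$. Theorem 7 completes the proof. ■

### B.2. Proofs of Proposition 10 and Corollary 11

The Bayes risk of the loss (11) is

$$H(p)=1-\frac12\sup_{\mathcal P}\sum_{A\in\mathcal P}p(A)^2-\frac12\|p\|_2^2.$$

First let $p,p'$ be finitely supported. Put $\mu:=(p+p')/2$ and $v:=(p-p')/2$, and take a partition $\mathcal P$ that is optimal for $\mu$. Using it for $p$ and $p'$ as well gives

$$2J(p,p')\ge\sum_{A\in\mathcal P}v(A)^2+\|v\|_2^2.$$

Fix a line $L$ and $t>0$. Let $B$ consist of the points of $L$ whose cells have $\mu$-mass below $t$. Moving them into one new cell changes $\sum_A\mu(A)^2$ by at least $\mu(B)^2-2t\mu(B)$. Optimality therefore gives $|v(B)|\le\mu(B)\le2t$.

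At most $1/t$ cells have mass $t$ or more. Each lies inside $L$ or meets it in at most one point. By the Cauchy–Schwarz inequality,

$$|v(L)|\le2t+\sqrt{2J(p,p')/t}.$$

Taking $t=J(p,p')^{1/3}$, or letting $t\to0$ if the gap is zero, yields $|p(L)-p'(L)|\le7J(p,p')^{1/3}$. Since $H$ is continuous in the $1$-norm, this extends to all $p,p'$. Proposition 10 follows.

For Corollary 11, observe that an entropy that is finite at all distributions is bounded on them. Otherwise there are $p_i$ with $H(p_i)\ge4^i$, and monotonicity gives $H(\sum_{i\ge1}2^{-i}p_i)=\infty$. The plane contains $\mathbb F_q^2$ for every power $q$ of two, and the lines of each such subplane extend to lines of the whole plane. Letting $q\to\infty$ in Corollary 9 gives $r_\ell(1/10)=0$. ■

### B.3. Proof of Proposition 12

For a set $\mathcal A$ of lines, let $U_{\mathcal A}(y)$ be the union of its lines through $y$. For $t\in(0,1)$ and $p\in\triangle$, define

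$$X_{\mathcal A}(p):=\sum_y\min\{p(y),\,t\,p(U_{\mathcal A}(y))\},\qquad H_t(p):=\frac12\,\mathbb E_{\mathcal A}\,\omega(X_{\mathcal A}(p))+\frac12\big(1-\|p\|_2^2\big).$$

Here $\mathcal A$ is a uniformly random set of lines, and $\omega(x):=1-[1-x]_+^2$. The function $X_{\mathcal A}$ has depth one, and $(x,z)\mapsto z\,\omega(x/z)$ is an entropy of two variables. Hence $H_t$ extends to a member of $\mathcal H_{2,2}$, and $H_t\le1$ on $\triangle$.

Write $d_{\mathcal A}:=X_{\mathcal A}(p)-X_{\mathcal A}(p')$. The function $X_{\mathcal A}$ is concave with values in $[0,1]$, and $\omega$ is nondecreasing. The midpoint gap $J_t$ of $H_t$ therefore satisfies

$$8J_t\ge\mathbb E\,d_{\mathcal A}^2+\|p-p'\|_2^2. \tag{18}$$

Fix a line $L$ with $p(L)\ge p'(L)$, and a set $\mathcal A$ that omits $L$. Since there are no triangles, the sets $U_{\mathcal A}(y)$ with $y\in L$ are pairwise disjoint. Consequently, $X_{\mathcal A\cup\{L\}}(p)-X_{\mathcal A}(p)$ is within $t$ of

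$$f(p):=\sum_{y\in L}\min\{p(y),t\,p(L)\}=p(L)-\sum_{y\in L}[p(y)-t\,p(L)]_+.$$

The same holds for $p'$. The last sum has at most $1/t$ nonzero terms, so

$$f(p)-f(p')\ge p(L)-p'(L)-\|p-p'\|_2/\sqrt t.$$

Averaging over $\mathcal A$ and applying Eq. (18), we obtain

$$p(L)-p'(L)\le2t+2\,\mathbb E|d_{\mathcal A}|+\|p-p'\|_2/\sqrt t\le2t+9\sqrt{J_t/t}.$$

Finally, take the proper loss with entropy $H:=\sum_{i\ge1}2^{-i}H_{2^{-i}}$. Its gap satisfies $J\ge tJ_t$ for each $t=2^{-i}$. Choose such a $t$ in $(\varepsilon/8,\varepsilon/4]$. If $J<(\varepsilon/12)^4$, then $|p(L)-p'(L)|\le2t+9\sqrt J/t\le\varepsilon$ for every line, as required. ■
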